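# Matching Bounds on the Error–Latency Trade-off of Causal Fixed-Range Quantization for Federated Learning over Arbitrarily Varying Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In wireless federated learning (FL), the server chooses quantization bit widths under a long-term latency budget without knowing future channels. Li, Gao, Liang, and Chiasserini minimize the cumulative quantization error in this setting by Lyapunov optimization. We determine how far any causal policy can improve on their method, assuming a fixed quantization range, a known horizon, and an arbitrary sequence of round states shared with the offline benchmark. Let $Q$ be the maximum bit width, and allow the policy $\beta$ times the offline latency budget. We find the optimal worst-case error ratio within a factor $O(K)$, where $K$ is the number of devices, uniformly in $Q$ and $\beta$. For fixed $K$ and $\beta$, it is $\Theta(4^{Q/N}Q^{1/N-1})$, where $N$ is the renewal function of the uniform distribution evaluated at $\beta-1$. Thus, even a doubled budget loses about $Q/e$ bits of precision. For fixed $K$, the least $\beta$ that permits any fixed error ratio above one is $\sqrt{Q/w}-(\log_2Q)/(4w)+O(1)$, where $w\approx2$ is the smallest payload per model weight. The lower bound covers randomized policies, and the upper bound is attained deterministically. In contrast, with one device and fixed $\beta$, the drift-plus-penalty rule loses $Q-O(\log Q)$ bits for every Lyapunov weight that respects the latency limit.**

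***Index Terms*—Federated learning, quantization, competitive analysis, lower bounds, renewal equation.**

## I. Introduction

Federated learning (FL) trains a shared model from updates computed on edge devices [2]. Asynchronous aggregation shortens the wait for slow devices [3], but every update must still cross a wireless uplink. An additional quantization bit divides the squared error by about four, at a time cost that depends on the current channel. A server with a total latency budget must therefore decide when precision is worth its cost.

Li, Gao, Liang, and Chiasserini [1] reduce a convergence bound for asynchronous FL to the cumulative quantization error. They minimize this quantity over bit widths, device scheduling, and bandwidth allocation. Their method, AQAFL, uses the drift-plus-penalty framework [4]. This paper identifies the best guarantee that any causal method can offer for their problem when the quantization range is fixed, as it is in their experiments.

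### A. Related Works

Bit widths have been optimized jointly with wireless resources for synchronous FL in [5], [6]. The authors of [7] adapted compression across rounds and proved asymptotic optimality of the training time for stationary Markov network states. For arbitrary channels, [1, Lemma 1] bounds the optimality gap over $T$ rounds by $\Theta T^2/V$ and the excess latency by $\sqrt{2\Theta T^2+2V\,\mathrm{OPT}}$. Here $V$ is the Lyapunov weight, $\Theta$ is a latency fluctuation constant, and OPT is the offline error. However, no converse accompanies these bounds.

In adversarial online learning, long-term constraints are known to obstruct sublinear regret [8], and competitive ratios have been established for budgeted auctions and bandits [9], [10]. The work in [11] obtained $O(\sqrt T)$ regret with an $O(\log T)$ budget factor and $\tilde O(\sqrt T)$ additional consumption, together with lower bounds. Its benchmark is a fixed action, whereas ours may change its action in every round.

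Competitive analysis has also been applied to power allocation over arbitrary channels [12], one-way trading [13], and concave revenue maximization with limited inventory [14]. These are the closest works in technique. We borrow the adversary that may stop at any time from [13], and the idea of tracking increments of the offline optimum from the CR-Pursuit algorithm of [14]. Nevertheless, these works approximate a reward. Obtaining a constant fraction of the possible error reduction says little about an exponentially small remaining error.

### B. Motivations and Contributions

The problem in [1] combines an error that is exponential in the bit width, a payload that is affine in it, and a compulsory upload in every round. To the best of our knowledge, the resulting trade-off has not been determined. For a fixed range, a known horizon, and round states shared with the benchmark, our contributions are as follows.

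- We prove a lower bound on the error ratio of all causal policies, for each latency factor $\beta$ and all sufficiently long horizons. It is an explicit expression in the renewal function of the uniform distribution.
- We give a deterministic policy that meets this bound within a factor $O(K)$, with exactly the same $\beta$. It handles integer bit widths, unequal ready times, and any minimum number of participants.
- For fixed $K$, we show that a constant error ratio above one needs a latency factor of order $\sqrt Q$. A vanishing average gap needs the factor $1+(Q-1)/w$ of always transmitting at full precision.
- We show that, for one device and fixed $\beta>1$, the drift-plus-penalty rule is worse than optimal by a factor exponential in $Q$.

Section II describes the model. Section III formulates the problem and gives the lower bounds. Section IV develops the matching policy, Section V evaluates the bounds, and Section VI concludes.

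**TABLE I. Main Notations**

| Notation | Definition |
|---|---|
| $K$, $K_0$ | Number of devices, minimum number of participants |
| $T$, $Q$ | Number of rounds, maximum bit width |
| $w$ | Payload per model weight at bit width one |
| $T_t$, $\Phi_t$ | Latency and quantization error of round $t$ |
| $\alpha$, $\beta$ | Error ratio and latency factor |
| $N$, $M$ | Renewal function and its integral |
| $x_+$, $\log_4^+x$ | $\max\{x,0\}$ and $(\log_4x)_+$ |

## II. System Model

### A. Scheduling and Quantization

We use the uplink model of [1]. The *state* of round $t$ consists of a remaining computation time $T_{t,k}^{\rm rem}\ge0$ and a full-band signal-to-noise ratio (SNR) $\chi_{t,k}>0$ for each device $k$.

After observing the state, the server selects the set $\mathcal K_t$ of the first $K_t$ devices to become ready, breaking ties by index. We require $K_0\le K_t\le K$, where $K_0=1$ gives the setting of [1]. Each selected device receives a bit width $q_t^k\in\{1,\dots,Q\}$ and a bandwidth fraction $l_t^k>0$, with $\sum_kl_t^k\le1$.

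All devices use the same fixed quantization range, normalized to one. The error of the round is then

$$\Phi_t=\frac1{K_t}\sum_{k\in\mathcal K_t}\phi(q_t^k),\qquad \phi(q)=\frac1{(2^q-1)^2}\in[4^{-q},4^{1-q}].\tag{1}$$

### B. Communication Latency

With $J$ model weights and $z$ header bits, an upload contains $J(q+1)+z=J(w+q-1)$ bits, where $w=2+z/J$. Throughout, we assume $2\le w\le3$ and $Q\ge3$. For total bandwidth $B$, the rate is $R_{t,k}(l)=lB\log_2(1+\chi_{t,k}/l)$, and the latency is

$$T_t=\max_{k\in\mathcal K_t}\left\{T^{\rm rem}_{t,k}+\frac{J(w+q_t^k-1)}{R_{t,k}(l_t^k)}\right\}.\tag{2}$$

A *round of cost $c$* is one in which all devices are ready and share an SNR for which $J/R_{t,k}(1/K_0)=c$. Every $c>0$ is possible. If $r$ is the average of $q_t^k-1$ over the selected devices, concavity of the rate and Jensen's inequality give

$$T_t\ge c(w+r),\qquad \Phi_t\ge4^{-1-r}.\tag{3}$$

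The latency bound is attained by $K_0$ devices with equal bit widths and equal bandwidth.

## III. Problem Formulation and Lower Bounds

### A. Problem Formulation

We normalize the latency budget to one. For a given sequence of states, called an *instance*, the offline problem is

$$\mathbf{P1}:\quad \mathrm{OPT}=\min\sum_{t=1}^T\Phi_t\quad\text{s.t.}\quad\sum_{t=1}^TT_t\le1.\tag{4}$$

A *causal* policy knows $T$ and the states observed so far, and it may randomize. It is *$(\alpha,\beta)$-competitive* if, on every feasible instance,

$$\mathbb E\sum_t\Phi_t\le\alpha\,\mathrm{OPT},\qquad\mathbb E\sum_tT_t\le\beta.\tag{5}$$

Let $\alpha^*(\beta)$ be the infimum of the $\alpha$ for which such a policy exists for every $T$. Define $\beta^*(\alpha)$ in the same way.

The benchmark faces the same states as the policy, so it cannot alter later ready times through earlier decisions. Our lower bounds use zero computation times, for which this distinction disappears.

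### B. Lower Bound on the Error Ratio

Let $N(s)=M(s)=0$ for $s<0$. For $s\ge0$, define

$$N(s)=1+\int_{s-1}^sN(\sigma)\,d\sigma,\qquad M(s)=\int_0^sN(\sigma)\,d\sigma.\tag{6}$$

The function $N$ is classical: $N(s)$ is the expected number of independent uniform $[0,1]$ variables needed for their sum to exceed $s$ [15]. In particular, $N(s)=e^s$ on $[0,1]$. Derivatives at corners are taken from the right.

**Lemma 1.** *For $s\ge0$,*

$$1\le N'(s)\le\min\{e,N(s)\},\qquad \max\{1+s,2s\}\le N(s)\le2s+2,$$

$$s^2\le M(s)\le s^2+2s,\qquad N(s)^2\le1+2eM(s).$$

*Proof:* See Appendix A.

The trade-off is governed by

$$\Gamma(\beta)=\frac\beta Q\left(Q\cdot4^{\,Q-wM(\beta-1)}\right)^{1/N(\beta-1)}.\tag{7}$$

**Theorem 1.** *In the model of Section II, let $1\le\beta\le Q$. For all sufficiently large $T$, every $(\alpha,\beta)$-competitive causal policy satisfies*

$$\alpha\ge\max\{1,\,2^{-16}\,\Gamma(\beta)\}.\tag{8}$$

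*Proof:* See Appendix B.

The proof presents a sequence of blocks of rounds. After each block, the channel may become excellent, in which case the policy should have used high precision. After the last block, it may instead become so poor that one-bit uploads alone exhaust the offline budget. The renewal equation sizes the blocks so that each of these outcomes nearly saturates that budget.

### C. Limits of Additive Guarantees and Lyapunov Optimization

The guarantee in [1] is additive. The next result shows what a vanishing average gap costs. It is analogous to the impossibility result for budgeted auctions in [9].

**Proposition 1.** *Fix $Q$ and $w$. Suppose that causal policies satisfy $\mathbb E\sum_t\Phi_t\le\mathrm{OPT}+o(T)$ uniformly over feasible instances. Then their worst-case expected latency is at least $1+(Q-1)/w-o(1)$.*

*Proof:* See Appendix C.

Always sending $Q$ bits from the first $K_0$ devices has latency at most $1+(Q-1)/w$, by Lemma 2 below. Hence adaptation cannot improve the worst-case latency under such a guarantee.

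We next consider the rule underlying AQAFL, with its per-round problem solved exactly. It minimizes $V\Phi_t+d_tT_t$ in each round, where $d_1=0$ and $d_{t+1}=(d_t+T_t-1/T)_+$.

**Proposition 2.** *Let $K=1$, $T\ge8Q$, and $1\le\beta<1+(Q-1)/w$. If this rule is $(\alpha,\beta)$-competitive for some $V>0$, then*

$$\alpha\ge\frac{4^{\,Q-w(\beta-1)}}{2^{12}\,\beta Q^2}.\tag{9}$$

*Proof:* See Appendix D.

## IV. Adaptive Quantization Matching the Lower Bound

### A. Device Scheduling and Bandwidth Allocation

Our policy schedules the first $K_0$ devices with a common bit width. For real $r\ge0$, let $\ell_t(r)$ be the least latency, over bandwidth allocations, at which each of them can send $J(w+r)$ bits.

**Lemma 2.** *The function $\ell_t$ is convex and continuously differentiable, with $0<w\ell_t'(r)\le\ell_t(0)$. Moreover, every decision satisfies $T_t\ge\ell_t(r)$ and $\Phi_t\ge4^{-r}/(4K)$ for $r=\min_kq_t^k-1$.*

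*Proof:* See Appendix E.

Thus, at the price of a factor $O(K)$ in error, one scalar per round remains to be chosen.

### B. Quantization Bit Width

The policy maintains a Lagrangian estimate $P_t$ of the offline error on the rounds seen so far. It permits each round an error proportional to the increase of $P_t$.

Set $\kappa=80\max\{1,\Gamma(\beta)\}$, $\lambda_0=T4^{-Q}$, $\lambda_1=TQ$, and $P_0=0$. For a trial value $\rho\in[0,Q-1]$, define

$$\hat\ell_{t,\rho}(r)=\max\{\ell_t(0),\ \ell_t(\rho)+\ell_t'(\rho)(r-\rho)\}\le\ell_t(r),\tag{10}$$

$$g_{t,\rho}(\lambda)=\min_{r\ge0}\{4^{-r}+\lambda\hat\ell_{t,\rho}(r)\},\tag{11}$$

$$P_t(\rho)=\max_{\lambda_0\le\lambda\le\lambda_1}\Big\{\sum_{i<t}g_i(\lambda)+g_{t,\rho}(\lambda)-\lambda+\lambda_0\Big\},\tag{12}$$

where the $g_i$ are stored from earlier rounds. The policy takes a solution $\rho_t$ of

$$\rho=\min\left\{Q-1,\ \log_4^+\frac1{\kappa\,(P_t(\rho)-P_{t-1})}\right\}.\tag{13}$$

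The function $g_{t,\rho}(\lambda)$ is positive and jointly continuous, as its explicit minimizer in Appendix F shows. Hence the right-hand side of (13) maps $[0,Q-1]$ continuously into itself, and a solution exists.

**Algorithm 1** Causal Bit-Width Allocation

1. If $\beta\le1+1/(eQ)$, use bit width one for the first $K_0$ devices in every round, with latency-minimizing bandwidth.
2. Otherwise, in each round $t$:
   - observe the state and solve (13) for $\rho_t$;
   - store $g_t=g_{t,\rho_t}$ and $P_t=P_t(\rho_t)$;
   - schedule the first $K_0$ devices with bit width $1+\lfloor\rho_t\rfloor$ and latency-minimizing bandwidth.

**Theorem 2.** *In the model of Section II, let $1\le\beta\le Q$. For every $T$ and every feasible instance, Algorithm 1 satisfies*

$$\sum_tT_t\le\beta,\qquad\sum_t\Phi_t\le2^{11}K\max\{1,\Gamma(\beta)\}\,\mathrm{OPT}.\tag{14}$$

*Proof:* See Appendix F.

### C. The Resulting Trade-off

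For $\beta>Q$, full precision is affordable and $\alpha^*(\beta)=1$. Theorems 1 and 2 therefore determine $\alpha^*(\beta)$ within a factor $O(K)$ for all $\beta\ge1$.

**Corollary 1.** *Fix $K$ and let $Q\to\infty$. For fixed $\beta\ge1$ and $N=N(\beta-1)$,*

$$\alpha^*(\beta)=\Theta\big(4^{Q/N}Q^{1/N-1}\big).\tag{15}$$

*For fixed $\alpha>1$,*

$$\beta^*(\alpha)=\sqrt{\frac Qw}-\frac{\log_2Q}{4w}+O(1).\tag{16}$$

*Proof:* See Appendix G.

We may read $\log_4\alpha$ as the number of bits of precision lost. For one device and fixed $\beta$, the drift-plus-penalty rule loses asymptotically all $Q$ bits. The loss can be reduced to a fraction $1/N(\beta-1)$ of them, and no further.

## V. Numerical Results

Table II evaluates (7) for the maximum bit width $Q=32$ used in [1], with the header neglected. The last row omits the constant factors in Theorems 1 and 2, which are large and have not been optimized.

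**TABLE II. The Trade-off for $Q=32$ and $w=2$**

| Latency factor $\beta$ | 1 | 1.5 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Asymptotic fraction lost, $1/N(\beta-1)$ | 1 | 0.607 | 0.368 | 0.214 | 0.150 |
| $\log_4\Gamma(\beta)$ | 32 | 17.9 | 9.4 | 3.4 | 0.4 |

A small version of the construction gives an explicit bound for $\beta=2$. Let $T=33n+1$ with $n\ge31$, and let the channel start at cost $0.99/(528n)$. In three instances, the cost becomes negligible after $16n$, $24n$, or $33n$ rounds. The offline server can then afford at least $32$, $21$, or $15$ bits throughout, respectively.

Call these widths $q_j$. Let $\bar q_j$ be the policy's expected average width on the three successive segments, whose lengths are $n_j=16n,8n,9n$. By (3) and (5),

$$n_j4^{-\bar q_j}\le1.002\,\alpha\cdot33n\cdot4^{-q_j}.$$

Taking logarithms and averaging shows that the expected width over the first $33n$ rounds satisfies $\bar q\ge23.93-\log_4\alpha$.

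In a fourth instance, the initial cost persists for $33n$ rounds, and the last round makes the total one-bit latency exactly one. The latency limit gives $1+0.99(\bar q-1)/16\le2$, so $\bar q\le17.17$. Hence $\alpha\ge4^{6.76}>10^4$, even with twice the budget.

## VI. Conclusion

We determined, within a factor $O(K)$, the best error ratio of causal fixed-range quantization at each latency factor. For fixed $K$, a constant latency factor loses a fraction of the bit width given by the uniform renewal function, while a constant error ratio above one needs a latency factor of order $\sqrt Q$.

These results concern the quantization-error objective of [1], and they do not bound test accuracy. They are also worst-case results: for $\beta\ge2$, the block costs in the proof of Theorem 1 can span a range exponential in $Q$. The trade-off for a bounded SNR range and the exact dependence on $K$ remain open.

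## Appendix A: Proof of Lemma 1

When a sum of uniform variables first exceeds $s$, it lies in $(s,s+1]$. Wald's identity gives $2s\le N(s)\le2s+2$, and integration gives the bounds on $M$.

By (6), $N'(s)=N(s)-N(s-1)\le N(s)$. On $[0,1)$ we have $N'(s)=e^s$. On $[1,\infty)$, the function $N'$ is continuous, starts at $e-1$, and equals its own mean over $[s-1,s]$. There is therefore no first time at which it reaches $1$ or $e$. Integrating $N'\ge1$ and $2NN'\le2eN$ gives the remaining bounds. ∎

## Appendix B: Proof of Theorem 1

An instance on which full precision is affordable shows that $\alpha\ge1$. Put

$$S=\beta-1,\qquad\bar N=N(S),\qquad\mu=Q/\beta\ge1,\qquad a=\frac{Q-wM(S)}{\bar N}.$$

Since $\beta^{1/\bar N}\le\beta^{1/\beta}\le1.5$,

$$\Gamma(\beta)\le1.5\cdot4^a\mu^{-(1-1/\bar N)}.\tag{17}$$

The theorem follows if $a\le0$, so assume $a>0$.

*1) Two identities.* Let $X=aN+wM$ and $m(s)=X(s)-X(s-1)$. Then $X(S)=Q$, and for $s\ge0$,

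$$X(s)=a+ws+\int_{s-1}^sX,\qquad X'(s)=w+m(s).\tag{18}$$

Lemma 1 gives $a\le\mu$ and $w\bar N\beta\le w\bar N^2\le w+2ewM(S)\le(1+2e)Q$. Thus $2\le X'\le ea+w\bar N\le10\mu$ on $[0,S]$.

Let $\nu$ be the measure on $[0,S]$ with a unit atom at $S$ and density $N'(S-\sigma)$, so that $\nu([s,S])=N(S-s)$. With $c_0=1/(w+m(S))$, we claim that

$$c_0\int_{[s,S]}\big[w+(X(s)-X(\sigma-1))_+\big]\,d\nu(\sigma)=1,\qquad0\le s\le S.\tag{19}$$

This holds at $s=S$. The integral is Lipschitz in $s$, with derivative almost everywhere

$$-N'(S-s)(w+m(s))+X'(s)\,\nu([s,s+1)).$$

This vanishes by (18), because $\nu([s,s+1))=N(S-s)-N(S-s-1)=N'(S-s)$.

Setting $s=0$ in (19) shows that $c_0w\bar N<1$. Next, integrate (19) over $s\in[0,S]$ and exchange the integrals. The inner integral becomes $w\sigma+\int_{\sigma-1}^\sigma X-X(\sigma-1)=m(\sigma)-a$. Therefore

$$c_0\int(m-a)\,d\nu=S.\tag{20}$$

We also record a consequence of $X'\ge2$ and $N'\le e$:

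$$\int_{[s,S]}4^{-(X(\sigma-1)-X(s))_+}\,d\nu(\sigma)\le1+e+\frac e{\ln16}<5.\tag{21}$$

*2) The blocks.* Let $n=\lceil20\mu\rceil$ and $I_0=\{S\}$. List the nonempty sets $[i/n,(i+1)/n)\cap[0,S)$ from right to left as $I_1,\dots,I_p$, where $p=\lceil nS\rceil$. Define

$$\nu_j=\nu(I_j),\qquad s_j=\min I_j,\qquad x_j=X(s_j),\qquad Z_j=\sup_{\sigma\in I_j}X(\sigma-1).$$

The only jump of $X(\sigma-1)$ is at the grid point $\sigma=1$. Hence

$$x_j-Z_j\ge m(\sigma)-20\mu/n\ge m(\sigma)-1\qquad(\sigma\in I_j).\tag{22}$$

Block $j$ consists of $n_j=\lfloor T\nu_j4^{-Z_j}/5\rfloor$ rounds, each of cost $c_0\nu_j/n_j$. Take $T$ large enough that $n_j\ge T\nu_j4^{-Z_j}/8$ for all $j$. By (21) with $s=0$, we have $\sum_jn_j<T$.

*3) Instances that end well.* Instance $j$ consists of blocks $0,\dots,j$, followed by rounds of cost $\varepsilon$. Let the offline server use width $q=\max\{1,\lceil x_j-Z_i\rceil\}\le Q$ in block $i$, and width $Q$ after the blocks.

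For $\sigma\in I_i$ we have $q-1\le(X(s_j)-X(\sigma-1))_+$. The inequality is strict for $i=j$, since its right-hand side is then positive. By (19), the blocks take total time less than one, so this schedule is feasible for small $\varepsilon$. By (1) and (21),

$$\mathrm{OPT}\le\frac{4T}5\,4^{-x_j}\sum_{i\le j}\nu_i4^{-(Z_i-x_j)_+}+4T4^{-Q}\le8T4^{-x_j}.$$

Let $r_j$ be the expected average, over block $j$, of the quantity $r$ in (3). By causality, $r_j$ is the same on all instances that begin with blocks $0,\dots,j$. Jensen's inequality gives $n_j4^{-1-r_j}\le8\alpha T4^{-x_j}$. Together with (22), this yields

$$r_j\ge m(\sigma)-\log_4(1024\,\alpha/\nu_j)\qquad(\sigma\in I_j).\tag{23}$$

*4) An instance that ends badly.* Present all the blocks, and give the remaining rounds total cost $1/w-c_0\bar N>0$. One-bit uploads take total time exactly one, so the instance is feasible.

The policy's expected latency is at least $1+c_0\sum_j\nu_jr_j$. Hence $c_0\sum_j\nu_jr_j\le S$. Combining this with (20) and (23) gives

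$$a\bar N\le\bar N\log_4(1024\,\alpha)+\sum_{j=1}^p\nu_j\log_4(1/\nu_j).$$

The last sum is empty if $S=0$. Otherwise, $\sum_{j\ge1}\nu_j=\bar N-1\ge S$ and $p\le n(\bar N-1)+1$. Concavity of the logarithm bounds the sum by

$$(\bar N-1)\log_4\frac p{\bar N-1}\le(\bar N-1)\log_4n+\frac1{n\ln4}.$$

Since $20\le n\le21\mu$, we obtain $4^a\le1024\,e^{1/20}\alpha\,(21\mu)^{1-1/\bar N}$. By (17), $\Gamma(\beta)\le2^{16}\alpha$. ∎

## Appendix C: Proof of Proposition 1

Fix an integer $p$ and a small $\eta>0$, and let $\zeta=(Q-1)/(w+Q-1)$. Block $j\in\{1,\dots,p\}$ has $n_j=\lfloor T\eta^{p-j+1}\rfloor$ rounds of equal cost, with total cost $\pi_j=(1-\eta)\zeta^{j-1}/(w+Q-1)$. Then

$$(w+Q-1)\pi_j+w\sum_{i<j}\pi_i=1-\eta.$$

Instance $j$ consists of the first $j$ blocks followed by rounds of negligible cost. The offline server can use one bit before block $j$ and $Q$ bits from then on. Thus $\mathrm{OPT}\le T\phi(Q)+\sum_{i<j}n_i$.

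Every $q<Q$ has $\phi(q)\ge\phi(Q)+4^{-Q}$. Hence, averaged over block $j$, the expected fraction of selected devices using fewer than $Q$ bits is at most $2\eta4^Q+o(1)$. By causality and (3), the expected latency on instance $p$ is at least

$$\big(1-2\eta4^Q-o(1)\big)(1-\eta)\frac{1-\zeta^p}{1-\zeta}.$$

Let $T\to\infty$, then $\eta\to0$, and then $p\to\infty$. The limit is $1/(1-\zeta)=1+(Q-1)/w$. ∎

## Appendix D: Proof of Proposition 2

First give every round cost $1/(wT)$, which is feasible. The latency limit implies that $d_t\le\beta$ throughout, and that some round uses a width $q\le1+w(\beta-1)<Q$. In that round, $q+1$ is no better than $q$, so

$$\tfrac34V4^{-q}\le V\big(\phi(q)-\phi(q+1)\big)\le\frac\beta{wT}.$$

Thus $V\le V_0/T$, where $V_0=3\beta4^{w(\beta-1)}$.

Next present $n=\lfloor T/(2Q)\rfloor$ rounds of cost $1/T$, followed by rounds of negligible cost. Full precision is feasible, so $\mathrm{OPT}\le4T4^{-Q}$. For $t\le n$ we have $T_t\ge2/T$, and hence $d_t\ge(t-1)/T$.

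If $q_t\ge2$, comparison with $q_t-1$ and the bound $\phi(q_t-1)\le9\phi(q_t)$ give $8V\phi(q_t)\ge d_t/T$. Therefore $\phi(q_t)\ge(t-1)/(8V_0T)$, which also holds if $q_t=1$. Since $n-1\ge T/(4Q)$, the total error is at least $T/(256V_0Q^2)$. Dividing by OPT proves (9). ∎

## Appendix E: Proof of Lemma 2

Let $u=J(w+r)$. Then $\ell_t(r)=u\,h(1/u)$, where

$$h(y)=\min_l\max_k\{T^{\rm rem}_{t,k}\,y+1/R_{t,k}(l^k)\}.$$

Each rate is positive and concave, so the maximum is jointly convex in $(y,l)$. Thus $h$ is convex, and so is its perspective $u\,h(1/u)$.

At the optimum, all bandwidth is used and all devices finish together, since otherwise bandwidth could be moved to the last finishers. Hence $\gamma=\ell_t(r)$ solves $\sum_kR_{t,k}^{-1}\big(u/(\gamma-T_{t,k}^{\rm rem})\big)=1$. By the implicit function theorem, $\ell_t$ has a continuous positive derivative.

Reusing the allocation for $r=0$ gives $\ell_t(r)\le\ell_t(0)(1+r/w)$ for all $r\ge0$. A convex function below this line has slope at most $\ell_t(0)/w$.

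Finally, every decision includes the first $K_0$ devices, each with width at least $r+1$, and one selected device has width exactly $r+1$. This gives the last two claims. ∎

## Appendix F: Proof of Theorem 2

Write $\Gamma=\Gamma(\beta)$, $S=\beta-1$, $\mu=Q/\beta$, and

$$Y=\log_4\frac{\lambda_1}{\lambda_0}=Q+\log_4Q,\qquad S'=\Big(S-\frac1{eQ}\Big)_+,\qquad\bar a(s)=\frac{Y-wM(s)}{N(s)}.$$

We have $\bar a(S)=\log_4(\Gamma\mu)$ and $\bar a'=-w-\bar aN'/N\ge-w-Y\ge-eQ$. Therefore

$$\bar a(S')\le\log_4(4\Gamma\mu).\tag{24}$$

Feasibility and Lemma 2 give $\sum_t\ell_t(0)\le1$. If $S'=0$, then (24) gives $4^Q\le4\Gamma$. The one-bit policy has latency at most one and error $T\le4^Q\,\mathrm{OPT}$, which proves this case. Assume from now on that $S'>0$, and let $\Delta_t=P_t-P_{t-1}$.

*1) Error.* In (11), substitute the values of $r$ that Lemma 2 assigns to an offline optimum. This gives $P_T\le\lambda_0+4K\,\mathrm{OPT}\le5K\,\mathrm{OPT}$.

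Rounds with $\rho_t=Q-1$ contribute at most $T\phi(Q)\le\mathrm{OPT}$. In every other round, (13) gives $\Phi_t\le4^{1-\rho_t}\le4\kappa\Delta_t$. The total is at most $(1+20K\kappa)\,\mathrm{OPT}$, which proves the error bound.

*2) The increments as expectations.* The selected minorant has the form $\hat\ell_{t,\rho_t}(r)=f_t+c_t(r-b_t)_+$, where $f_t=\ell_t(0)\ge wc_t>0$ and $0\le b_t\le\rho_t$. It agrees with $\ell_t$ at $\rho_t$, so

$$T_t\le f_t+c_t(\rho_t-b_t).\tag{25}$$

Put $x(\lambda)=\log_4(\lambda_1/\lambda)$ and $Z_t=b_t+\log_4(\lambda_1c_t/\ln4)$. The minimizer in (11) is $b_t+(x(\lambda)-Z_t)_+$. Hence $g_t'(\lambda)=L_t(x(\lambda))$, where

$$L_t(x)=f_t+c_t(x-Z_t)_+.$$

Let $W_t=\sum_{i\le t}L_i$ and $\theta_t=\min\{1,(1-W_{t-1})_+/L_t\}$. Each $\theta_t$ is continuous and nonincreasing, and

$$\sum_{i\le t}\theta_i(x)L_i(x)=\min\{1,W_t(x)\}\le1.\tag{26}$$

The objective in (12) is concave with derivative $W_t(x(\lambda))-1$. Splitting the interval at its maximizer gives

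$$P_t=\sum_{i\le t}g_i(\lambda_1)-\int_{\lambda_0}^{\lambda_1}\min\{1,W_t(x(\lambda))\}\,d\lambda.$$

For the analysis, let $\xi_t\in[0,Y]$ be a random variable with $\Pr(\xi_t\ge x)=\theta_t(x)$ for $0<x\le Y$. By (26),

$$\Delta_t=g_t(\lambda_1)-\int_{\lambda_0}^{\lambda_1}\theta_t(x(\lambda))\,g_t'(\lambda)\,d\lambda=\mathbb E\,g_t(\lambda_14^{-\xi_t}).\tag{27}$$

Let $v=(x(\lambda)-Z_t)_+$. If $v=0$, then $g_t(\lambda)\ge4^{-b_t}$. If $v>0$, then $g_t(\lambda)\ge\lambda c_t(w+v)\ge4^{-b_t-v}(w+v)$. Since $y\mapsto\log_4^+(1/y)$ is convex, (13) and (27) imply

$$\rho_t-b_t\le\log_4^+\frac{4^{-b_t}}{\kappa\Delta_t}\le\mathbb E\,\psi\big((\xi_t-Z_t)_+\big),\tag{28}$$

where $\psi(v)=\big(v-\log_4(\kappa(w+v))\big)_+$.

*3) A renewal inequality.* Let $A(s)=\log_4\big(\kappa(w+ws+\log_4\kappa)\big)$. In this appendix, set $X(s)=0$ for $s<0$, and for $s\ge0$ set

$$X(s)=A(0)N(s)+\int_0^sA'(\sigma)N(s-\sigma)\,d\sigma+wM(s).\tag{29}$$

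On $[0,\infty)$, this function is positive, continuous, and strictly increasing. By (6) and linearity, $X(s)=A(s)+ws+\int_{s-1}^sX$.

Let $s(x)=\min\{s\ge0:X(s)\ge x\}$. We claim that, for $x\in[0,Y]$ and every real $Z$,

$$\psi\big((x-Z)_+\big)\le(-Z)_++\int_0^{s(x)}\big[w+(X(\sigma)-Z)_+\big]\,d\sigma.\tag{30}$$

Write $s=s(x)$ and $v=(x-Z)_+$. The claim is immediate if $\psi(v)\le ws$. Otherwise $v>ws+\log_4\kappa$, and

$$\psi(v)\le v-A(s)\le X(s)-A(s)-Z=ws+\int_{s-1}^s(X(\sigma)-Z)\,d\sigma.$$

The part of the integral with $\sigma<0$ is at most $(-Z)_+$, which proves (30).

*4) Summing the latency.* The event $\sigma<s(\xi_t)$ implies $\xi_t>X(\sigma)$. Hence (28), (30), and $wc_t\le f_t$ give

$$c_t(\rho_t-b_t)\le c_t(-Z_t)_++\int_0^{s(Y)}\theta_t(X(\sigma))\,L_t(X(\sigma))\,d\sigma.$$

Since $c_t\le4^{Z_t}\ln4/\lambda_1$ and $y4^{-y}\le1/(e\ln4)$, the first term is at most $1/(eQT)$. Summing over $t$ and using (25) and (26) yields

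$$\sum_tT_t\le1+\frac1{eQ}+s(Y).\tag{31}$$

It remains to prove $s(Y)\le S'$, that is, $X(S')\ge Y$. We have $A'(\sigma)\le1/((1+\sigma)\ln4)$ and $N(S')-N(S'-\sigma)\le e\sigma$. Thus (29) and Lemma 1 give

$$X(S')\ge A(S')N(S')-2S'+wM(S')\ge(A(S')-1)N(S')+wM(S').\tag{32}$$

Let $H=w(1+S')+\log_4\kappa$. By Lemma 1,

$$Q\le Y=\bar a(S)N(S)+wM(S)\le2\beta\log_4(\kappa\mu)+w\beta^2.$$

Divide by $\beta$, and use $\beta\le2(1+S')$ and $2\log_4\mu\le0.54\mu$. This gives $\mu\le2H+0.54\mu$, so $H\ge\mu/5$. By (24),

$$A(S')=\log_4(\kappa H)\ge\log_4(16\Gamma\mu)\ge\bar a(S')+1.$$

Now (32) gives $X(S')\ge Y$, and (31) gives $\sum_tT_t\le\beta$. ∎

## Appendix G: Proof of Corollary 1

Equation (15) follows from (7), (8), and (14). For (16), write $\beta=\sqrt{Q/w}+d$ with $|d|\le\log_2Q$. Lemma 1 gives $N(\beta-1)=2\beta+O(1)$ and $M(\beta-1)=\beta^2+O(\beta)$. Therefore

$$\log_4\Gamma(\beta)=-wd-\tfrac14\log_2Q+O(1).$$

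Let $d_0=-(\log_2Q)/(4w)$, and let $C$ be a sufficiently large constant. At $d=d_0-C$, Theorem 1 excludes the ratio $\alpha$, and hence also excludes it for every smaller latency factor.

At $d=d_0+C$, we have $\Gamma(\beta)\le1$ and $\kappa=80$. Run Algorithm 1 and add $j$ bits to every width, capping at $Q$. By Lemma 2, the total latency grows by at most $j/w$. Step 1 of Appendix F now bounds the error by $(1+1600K4^{-j})\,\mathrm{OPT}$. This is at most $\alpha\,\mathrm{OPT}$ for a value of $j$ depending only on $K$ and $\alpha$. ∎
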